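# Size limits for linearizations of mixed 0-1 quadratic programs, with and without a cardinality restriction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adams, Forrester and Glover linearize a mixed 0-1 quadratic program in $n$ binary variables with $4n$ added inequalities, counting sign restrictions, and attain the bound of the level-1 reformulation-linearization technique (RLT). We study how far this count can be lowered by formulations that add only continuous variables and are exact at every feasible point. If the added variables stand for quadratic expressions, the worst-case minimum is exactly $2n$, and exactly $2n+1$ with the RLT bound. In this class, almost every unconstrained pure 0-1 objective needs $2n-O(\sqrt n\log n)$ inequalities. If feasible solutions have at most $k\le n/2$ ones and the added variables need not be quadratic, then $k\,\mathrm{polylog}\,n$ variables and $n+k\,\mathrm{polylog}\,n$ inequalities suffice. In the worst case $n+k$ inequalities are necessary.

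*Keywords:* 0-1 quadratic program; Linearization; Lower bound; Cardinality constraint

## 1. Introduction

Before a mixed 0-1 quadratic program can be given to a linear integer programming code, its products must be traded for continuous variables and linear inequalities. These additions are carried through the whole enumeration, so much effort has gone into keeping them few. Much less is known about how few they can be.

For a problem with $n$ binary variables, the method of Glover [10], in the reduced form of [1], adds $n$ variables and $2n$ inequalities. Here and throughout, sign restrictions are counted as inequalities. Adams, Forrester and Glover [2] obtain the bound of the level-1 RLT [19] with $2n$ variables and $4n$ inequalities. Under special structures such as generalized upper bounding they need only $p$ variables and $2p$ inequalities, where $n<p<2n$. For unconstrained pure 0-1 problems, Hansen and Meyer [12] reach the bound of the standard linearization with no more variables than Glover uses.

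The closest lower bounds that we know concern other models. Anthony et al. [3] count the binary variables needed to make a polynomial quadratic. Walter [20] counts the Boolean functions needed to write it as a linear combination. Neither counts inequalities. On the constructive side, compact linearization [15] uses the problem constraints to save inequalities but keeps a variable for each product. Work on cardinality-constrained multilinear sets [7] is directed at convex hulls.

We first consider *quadratic* linearizations, in which every added variable stands for some polynomial of degree at most two. This class contains the formulations of [1,2,10], under every rewrite of the objective, as well as the level-1 RLT. For each number of variables we determine the exact number of inequalities needed in the worst case. The overall minimum is $2n$, so Glover's count is optimal in this class, and the RLT bound costs exactly one more. The factor 2 also persists for almost every unconstrained pure 0-1 objective.

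We then show that a cardinality restriction $\sum_j x_j\le k$ can remove this factor. The case $k=1$ is generalized upper bounding, but the methods of [2,10] need $n$ variables and $2n$ inequalities in the worst case for every $k$. We construct a linearization with $k\,\mathrm{polylog}\,n$ variables and $n+k\,\mathrm{polylog}\,n$ inequalities. It uses a single family of $n$ inequalities for two purposes: locating the ones of $x$, and evaluating the objective. For $k\le n/2$ we prove a lower bound of $n+k$ that applies to all linearizations, so even the second-order term is determined up to logarithmic factors. For $2\le k\le n^{1/2-\varepsilon}$ and large $n$, no quadratic linearization is as small in the worst case.

## 2. Mathematical background

We consider the problem

$$
\text{QP: minimize } f(x,y)=l(x,y)+\sum_{j=1}^n g_j(x,y)x_j\quad\text{subject to } (x,y)\in X\equiv\{(x,y)\in S: x\text{ binary}\}.
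$$

The functions $l$ and $g_j$ are affine, $S$ is a polytope implying $0\le x\le 1$, and $X$ is nonempty. We assume $n\ge2$. Logarithms are to base 2, and $e_j$ denotes a unit vector.

### 2.1. Linearizations

Let $c$ and $a$ be affine, let $A$ be an $m\times s$ real matrix, and consider

$$
\text{LIN: minimize } c(x,y)+h^Tz\quad\text{subject to } a(x,y)+Az\ge0,\quad (x,y)\in X,\quad z\in\mathbb R^s .
$$

Problem LIN is a *linearization* of QP if, for each fixed $(x,y)\in X$, the minimum over $z$ equals $f(x,y)$. It has $s$ variables and $m$ inequalities. The restrictions defining $S$ are not counted. The linearization is *quadratic* if there is a polynomial map $\zeta$ of degree at most two such that $z=\zeta(x,y)$ is feasible and attains this minimum for every $(x,y)\in X$.

For example, suppose $L_j\le g_j\le U_j$ on $X$. Glover's method rests on the identity

$$
g_j(x,y)x_j=\max\{L_jx_j,\ g_j(x,y)-U_j(1-x_j)\}\quad\text{on }X. \tag{1}
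$$

It bounds a variable $z_j$ below by both terms on the right.

A linearization has *RLT strength* if its continuous relaxation, obtained by replacing $X$ with $S$, has value at least the value $v^*$ of the level-1 RLT relaxation. Once $v^*$ is known, any linearization acquires this property through the familiar objective cut

$$
c(x,y)+h^Tz\ge v^*. \tag{2}
$$

The cut removes no minimizing $z$ at a point of $X$. As in Theorem 3 of [2], strength refers only to the bound before branching. In view of (2), the main question is the cost of representing $f$ exactly.

### 2.2. Dual solutions for bilinear problems

Most of our lower bounds use the instances

$$
\text{BP}(k)\text{: minimize } \sum_{j=1}^n x_jy_j\quad\text{subject to } \sum_{j=1}^n x_j\le k,\quad 0\le x,y\le1,\quad x\text{ binary},
$$

where $1\le k\le n$. Problem BP$^+$ is BP$(n)$ with an extra variable $0\le y_0\le1$ and an extra objective term $(1-x_1)y_0$. Each of these objectives has the form $y^T(Bx+v)$ with $B$ of rank $n$.

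Given a linearization of one of these problems, put
$$\sigma=\operatorname{rank}A,\qquad D=\{b\ge0:A^Tb=h\}.$$
If the linearization is quadratic, let $q_i(x,y)$ be the slack of inequality $i$ at $z=\zeta(x,y)$. Write the part of $q_i$ that has degree one in $y$ as $y^T(B_ix+v_i)$.

**Lemma 1.** *For each feasible binary $x$ one can choose a vertex $b(x)$ of $D$, with support $T(x)$, so that the following hold.*

(a) *A single affine map sends $b(x)$ to $x$ for all $x$. Consequently the $b(x)$ are distinct, $\dim D\ge n$, and $|T(x)|\le\sigma\le\min\{s,m-n\}$.*

(b) *If the linearization is quadratic, then the matrices $B_i$ span a space of dimension at most $\sigma$, and*
$$
\sum_{i\in T(x)}b_i(x)B_i=B,\qquad B_ix+v_i=0\quad\forall\, i\in T(x). \tag{3}
$$
*Moreover, $q_i$ has no term of degree two in $y$ if $i\in T(x)$.*

**Proof.** For fixed $(x,y)$, the dual of LIN maximizes $c(x,y)-b^Ta(x,y)$ over $D$. Let $b(x)$ be an optimal vertex when $y$ is the center of its box. The duality gap
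$$f(x,y)-c(x,y)+b(x)^Ta(x,y)$$
is affine in $y$, nonnegative on the box, and zero at the center. It therefore vanishes for all $y$. Comparing coefficients of $y$ expresses $Bx+v$, and hence $x$, as a fixed affine function of $b(x)$. The feasible $x$ affinely span $\mathbb R^n$, so $n\le\dim D\le m-\sigma$. A vertex of $D$ has at most $\sigma$ nonzero entries. This proves (a).

For (b), the matrix $B_i$ depends linearly on row $i$ of $A$, which gives the dimension bound. For $b\in D$ we have $\sum_ib_iq_i=f-c+b^Ta$ on $X$. Comparing the bilinear terms gives the first equation of (3). Since $b(x)$ is optimal for every $y$ in the box, complementary slackness makes $q_i(x,\cdot)$ the zero polynomial for $i\in T(x)$. The remaining assertions follow. □

We also use a standard counting fact [18]:

$$
\text{An affine subspace of codimension }\rho\text{ contains at most a fraction }2^{-\rho}\text{ of }\{0,1\}^n. \tag{4}
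$$

It holds because $n-\rho$ suitable coordinates determine a point of the subspace.

## 3. Limits on the conciseness of quadratic linearizations

### 3.1. Mixed 0-1 programs

Let $\mu(n,s)$ be the minimum of $\sum_r2^{n_r}$ over all ways of writing $n$ as a sum of at most $s$ positive integers $n_r$. Then $\mu(n,s)=s2^{n/s}$ when $s$ divides $n$. Since $2^\rho\ge2\rho$ for integers $\rho$, with equality at $\rho=1,2$, we have $\mu(n,s)\ge2n$, with equality for all $s\ge n/2$.

**Theorem 1.** *Let $s\ge1$. Every instance of QP has a quadratic linearization with at most $s$ variables and $\mu(n,s)$ inequalities, and one of RLT strength with $\mu(n,s)+1$ inequalities. Among quadratic linearizations with at most $s$ variables, the first count is necessary for BP$(n)$, and the second is necessary for RLT strength on BP$^+$.*

**Proof.** Partition the indices into blocks $N_r$ whose sizes attain $\mu(n,s)$. Minimize $l+\sum_rz_r$ subject to

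$$
z_r\ge\sum_{j\in R}\bigl(g_j(x,y)-U_j(1-x_j)\bigr)+\sum_{j\in N_r\setminus R}L_jx_j\qquad\forall\, r,\ \forall\, R\subseteq N_r .
$$

(Aggregations of this kind go back to Balas and Mazzola [4].) By (1), the least feasible $z_r$ is $\sum_{j\in N_r}g_jx_j$. Adding (2) gives RLT strength.

Now take any quadratic linearization of BP$(n)$ or BP$^+$ with at most $s$ variables, and put $\rho_i=\operatorname{rank}B_i$. By Lemma 1, we have $|T(x)|\le s$ and $\sum_{i\in T(x)}\rho_i\ge n$. Hence

$$
\sum_{i\in T(x)}2^{\rho_i}\ge\mu(n,s), \tag{5}
$$

and equality requires $\sum_{i\in T(x)}\rho_i=n$. Choose $x$ uniformly from $\{0,1\}^n$. By (3) and (4), $\Pr[i\in T(x)]\le2^{-\rho_i}$. Therefore

$$
m\ \ge\ \sum_{i=1}^m2^{\rho_i}\Pr[i\in T(x)]\ =\ \mathbb E\sum_{i\in T(x)}2^{\rho_i}\ \ge\ \mu(n,s). \tag{6}
$$

It remains to show that $m=\mu(n,s)$ rules out RLT strength on BP$^+$. Equality in (6) means that each $i$ belongs to some $T(x)$, and that (5) is tight for every $x$. The column spaces of the $B_i$, $i\in T(x)$, then have total dimension $n$, and their sum contains the column space of $B$. So each is contained in the column space of $B$.

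In the space of $(y_0,\dots,y_n)$, the vector $u=e_0+e_1$ satisfies $u^TB=0$. Thus $u^TB_i=0$, and by (3) also $u^Tv_i=0$, for every $i$. No $q_i$ has a term of degree two in $y$, so $q_i(0,u)=q_i(0,0)$ for every $i$.

Write $\omega(x,y)=(x,y,\zeta(x,y))$ and form the affine combination

$$
\tfrac12\bigl[\omega(e_1,e_0)+\omega(0,e_1)-\omega(0,u)+\omega(0,0)\bigr].
$$

Its original variables are $(e_1/2,0)\in S$. Its slacks are $\frac12[q_i(e_1,e_0)+q_i(0,e_1)]\ge0$, and its objective value is $\frac12[0+0-1+0]=-\frac12$. The RLT value is $0$, because each objective term of BP$^+$ is the product of a restriction $y_j\ge0$ with a factor $x_j$ or $1-x_1$. So the linearization does not have RLT strength. □

The $4n$ inequalities of [2] can therefore be lowered to $2n+1$, and no further within the quadratic class.

### 3.2. Pure 0-1 programs

The preceding proof uses the continuous variables to confine each useful inequality to an affine subspace. Without them, a slack can vanish on more complicated sets. For instance, $x_1x_2$ vanishes at three quarters of the binary points. We show that such inequalities give little advantage for a typical objective.

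Let $\Lambda$ be the space of quadratic forms in $x$ modulo the squares $x_j^2$. A polynomial of degree at most two has a *quadratic part* in $\Lambda$, which is determined by its values at binary points. For $Z\subseteq\{0,1\}^n$, let $P(Z)$ be the space of multilinear polynomials of degree at most two that vanish on $Z$. Let $I(Z)\subseteq\Lambda$ be the space of their quadratic parts. For a space $L$ of linear forms, let $\langle L\rangle\subseteq\Lambda$ be spanned by the products of members of $L$ with arbitrary linear forms.

We need the following theorem of Kwan and Sauermann [14, Theorem 1.1], stated for 0-1 variables. If a polynomial of degree at most two cannot be made constant on $\{0,1\}^n$ by fixing $\nu-1$ variables, then it vanishes on at most a fraction $C_0/\sqrt\nu$ of the binary points. Here $C_0$ is an absolute constant.

**Lemma 2.** *There is an absolute constant $C_1\ge1$ with the following property. If $Z$ contains a fraction $p>n^{-2}$ of $\{0,1\}^n$, then there is a space $L$ of linear forms, of some dimension $\rho$, such that*
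$$
p\le2^{-\rho}+n^{-2},\qquad t\le C_1\min\{n,p^{-2}\}\log n,
$$
*where $t$ is the dimension of the image of $I(Z)$ in $\Lambda/\langle L\rangle$.*

**Proof.** Form the graph of pairs $\{j,j'\}$ for which $x_jx_{j'}$ occurs in some member of $P(Z)$. A generic member contains all these terms. If the graph has a matching of size $\nu$, fixing $\nu-1$ variables cannot make that member constant, so $\nu\le C_0^2/p^2$. The vertex set $J$ of a maximum matching meets every edge, and $|J|\le\min\{n,2C_0^2/p^2\}$. Write $x=(u,w)$ with $u\in\{0,1\}^J$. Each $q\in P(Z)$ then has the form

$$
q(u,w)=q_0(u)+w^T(Gu+d).
$$

Call $u$ *heavy* if $Z_u=\{w:(u,w)\in Z\}$ contains at least a fraction $n^{-2}$ of all binary $w$. Heavy points exist because $p>n^{-2}$. Let $H$ be their affine hull, let $\rho$ be its codimension, and let $L$ consist of the linear forms in $u$ that are constant on $H$. By (4), the heavy points contribute at most $2^{-\rho}$ to $p$. The others contribute at most $n^{-2}$.

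For heavy $u$, the linear form $w\mapsto w^T(Gu+d)$ is constant on $Z_u$. By (4), the forms with this property make up a space of dimension at most $2\log n$. Choose at most $|J|+1$ heavy points that span $H$. Requiring $Gu+d=0$ at these points imposes at most $2(|J|+1)\log n$ independent linear conditions on $q\in P(Z)$. Under these conditions $Gu+d$ vanishes on $H$, and so $w^TGu\in\langle L\rangle$.

Next we treat $q_0$. Choose $w^*$ so that $Z'=\{u:(u,w^*)\in Z\}$ contains at least a fraction $p$ of $\{0,1\}^J$. The quadratic part of $q_0$ lies in $I(Z')$. In the graded lexicographic order, the leading monomials of degree two of members of $P(Z')$ form a graph on $J$ with $\dim I(Z')$ edges.

A multilinear monomial containing an edge of this graph agrees on $Z'$ with a combination of smaller multilinear monomials. Hence the monomials of independent sets span all functions on $Z'$, and the graph has at least $|Z'|$ independent sets. If its matching number is $\nu'$, it follows that $p\le(3/4)^{\nu'}$, so $\nu'\le5\log n$. The graph thus has at most $10|J|\log n$ edges. That many further linear conditions force the quadratic part of $q_0$ to vanish.

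Together the two sets of conditions place the quadratic part of $q$ in $\langle L\rangle$. Therefore $t\le(12|J|+2)\log n$. □

The next proof begins with a genericity argument of the kind used in [3,20].

**Theorem 2.** *For each $n$ there are finitely many hyperplanes in $\Lambda$ with the following property. If $X=\{0,1\}^n$ and the quadratic part of $f$ lies on none of them, then every quadratic linearization has at least $2n-O(\sqrt n\log n)$ inequalities. The implied constant is absolute.*

**Proof.** We may assume $n\ge8$. Only finitely many subspaces of $\Lambda$ are sums of spaces $I(Z)$. Enclose each proper one in a hyperplane.

Let $Z_i$ be the set of binary points at which the slack $q_i$ of inequality $i$ vanishes, and put $p_i=2^{-n}|Z_i|$. For any binary $x$, an optimal dual solution writes $f$, up to an affine function, as a combination of those $q_i$ with $x\in Z_i$. By the choice of hyperplanes,

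$$
\sum_{i:\,x\in Z_i}I(Z_i)=\Lambda\qquad\forall\, x\in\{0,1\}^n. \tag{7}
$$

If $p_i>n^{-2}$, take $L^i,\rho_i,t_i$ from Lemma 2. Otherwise take $L^i=\{0\}$, $\rho_i=0$ and $t_i=n^2$.

Fix $x$, and let the sums in this paragraph run over the $i$ with $x\in Z_i$. Let $L=\sum L^i$ have codimension $r$, so that $r\ge n-\sum\rho_i$. The quadratic forms modulo products with $L$ make up a space of dimension $r(r+1)/2$. Discarding the squares lowers this by at most $n$. Thus (7) gives $r^2/2\le n+\sum t_i$. For any $\eta>0$ we obtain

$$
n-\sum\rho_i\ \le\ r\ \le\ \sqrt{2n}+\sqrt{2\textstyle\sum t_i}\ \le\ \sqrt{2n}+\frac1{2\eta}+\eta\sum t_i .
$$

Take $\eta=1/(8C_1\sqrt n\log n)$ and average over $x$:

$$
n-O(\sqrt n\log n)\le\sum_{i=1}^mp_i(\rho_i+\eta t_i). \tag{8}
$$

We bound each term on the right.

- If $p_i\le n^{-2}$, the term is at most $\eta$.
- If $n^{-2}<p_i\le\frac18$, then $p_i\rho_i\le\frac38$. This is clear for $\rho_i\le3$, and for $\rho_i\ge4$ it follows from $p_i\rho_i\le\rho_i2^{-\rho_i}+1/n$. Also $p_it_i\le C_1\min\{p_in,1/p_i\}\log n\le C_1\sqrt n\log n$, so $\eta p_it_i\le\frac18$.
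- If $p_i>\frac18$, then $p_i\rho_i\le\frac12+\frac1n$ and $\eta p_it_i\le1/\sqrt n$.

Every term is therefore at most $\frac12+2/\sqrt n$, and (8) gives the result. □

## 4. Exploiting a cardinality restriction

Suppose now that $\sum_jx_j\le k$ on $X$. The following example shows that far fewer than $n$ variables can suffice when they are shared among the products.

**Example 4.1.** Let $k=2$, and suppose $0\le g_j\le1$ on $X$. Choose $s$ with $\binom{s}{\lfloor s/2\rfloor}\ge n$, and assign distinct $\lfloor s/2\rfloor$-subsets $R_j\subseteq\{1,\dots,s\}$ to the binary variables. Consider

$$
\begin{aligned}
\text{minimize}\quad& l(x,y)+\sum_{r=1}^s\lambda_r\\
\text{subject to}\quad&\sum_{r\in R_j}\lambda_r\ge g_j(x,y)-(1-x_j)&&\forall j\\
&0\le\lambda_r\le2-\sum_{j:\,r\in R_j}x_j&&\forall r\\
&(x,y)\in X.
\end{aligned}
$$

If $x_j=x_{j'}=1$ with $j\ne j'$, then $\lambda$ vanishes on $R_j\cap R_{j'}$, so $\sum_r\lambda_r\ge g_j+g_{j'}$. Equality is attained by placing $g_j$ on an element of $R_j\setminus R_{j'}$ and $g_{j'}$ on an element of $R_{j'}\setminus R_j$. The cases with fewer ones are immediate. For $n=924$ this linearization has 12 variables and 948 inequalities, against 924 and 1848 for Glover's method.

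The example depends on each chosen set having an element of its own. For general $k$ we ask only that the incidence vectors of the chosen sets be linearly independent. The formulation must then determine for itself which sets were chosen.

### 4.1. Locating the ones

Write $\tilde O(k)$ for $O(k\log^Cn)$, where $C$ is an absolute constant. In this subsection assume $k\le n/64$. Let $K$ be the power of two with $2k\le K<4k$, and put

$$
w=\lfloor\log n\rfloor+1,\qquad \Delta=w+2,\qquad \mathcal U=\{0,\dots,2^w-1\}.
$$

A *cell* is a pair in $\{1,\dots,\Delta\}\times\{0,\dots,16K-1\}$. Identify $\mathcal U$ with the field of order $2^w$ through binary expansions. Given $\Delta$ polynomials of degree less than $K$ over this field, let $\varphi_d(u)$ consist of the lowest $\log(16K)$ bits of the value of polynomial $d$ at $u$. The element $u$ *occupies* the $\Delta$ cells $(d,\varphi_d(u))$. Let $\chi(u)$ be the incidence vector of these cells.

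The next lemma is the usual expander argument from sparse recovery and group testing [6,13].

**Lemma 3.** *The polynomials can be chosen so that*

(a) *the vectors $\chi(u)$ of any $K$ distinct elements are linearly independent, and*

(b) *for any set $R_0$ of at most $k$ elements, fewer than $K$ elements have all their cells occupied by members of $R_0$.*

**Proof.** Choose the polynomials independently and uniformly. For a set $R$ of $r\le K$ elements, the $r\Delta$ values $\varphi_d(u)$, $u\in R$, are independent and uniform. Reveal them one at a time. Each repeats an earlier cell with conditional probability at most $1/16$. So $R$ occupies at most $r\Delta/2$ cells with probability at most $2^{r\Delta}16^{-r\Delta/2}=2^{-r\Delta}$. Since $\sum_{r\ge1}2^{wr}2^{-r\Delta}=1/3$, some choice makes every nonempty such $R$ occupy more than $|R|\Delta/2$ cells.

Each such $R$ then has a cell occupied by exactly one member, which gives (a). Any $K$ elements occupy more than $K\Delta/2\ge k\Delta$ cells, which gives (b). □

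For $\log K<i\le w$, the *level-$i$ prefix* of $u$ is $\lfloor u/2^{w-i}\rfloor\in\mathcal U$. For each such level and each cell, define a *test* $\tau$. It consists of the indices $j\in\{1,\dots,n\}$ whose prefix at that level occupies that cell. There are $\tilde O(k)$ tests. The *outcome* $\theta^*_\tau(x)$ is 1 if $x_j=1$ for some $j\in\tau$, and is 0 otherwise.

A *program* is a fixed sequence of steps. Each step forms an affine combination of inputs and earlier values, or a product $\beta\alpha$ of two of them. A product step is a *gate*, and $\beta$ is its *control*. The next lemma adapts the prefix decoding of Cheraghchi and Nakos [8] and the sorting-based data movement of Nassimi and Sahni [17].

**Lemma 4.** *There is a program with $\tilde O(k)$ gates whose inputs are a vector $\theta$ indexed by tests, a vector $\lambda$ indexed by cells, and a vector $\xi\in\mathbb R^K$, with the following property. Suppose $\theta=\theta^*(x)$ for a binary $x$ with at most $k$ ones. Then every control is 0 or 1, and the outputs are*

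$$
\psi=\sum_{r=1}^K\xi_r\chi(u_r)\qquad\text{and}\qquad\pi_r=\lambda^T\chi(u_r),\quad r=1,\dots,K.
$$

*Here $u_1,\dots,u_K$ are distinct elements of $\mathcal U$ that depend only on $x$ and include every $j$ with $x_j=1$.*

**Proof.** A Boolean conjunction is one gate, and a negation is affine. Exchanging two real numbers under the control of a bit takes one gate. Each of the following operations can therefore be done with $\tilde O(k)$ gates. Keys and addresses are given in binary.

*Sorting.* Batcher's network [5] sorts $O(K)$ records with $O(K\log^2K)$ comparisons and exchanges. A record has $O(w)$ bits and at most one real value. Reusing the comparison bits in reverse order undoes the permutation.

*Hashing.* Fast multipoint evaluation [9, Chapters 8–10] evaluates a polynomial of degree less than $K$ at $2K$ points with $K\log^{O(1)}(2K)$ field additions and multiplications. The sequence of operations is fixed, since all divisors are monic. Each field operation takes $w^{O(1)}$ Boolean operations. This computes $\varphi_d$ on a list of up to $2K$ elements.

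*Reading.* We are given a table of $16K$ reals and up to $2K$ addresses, and want the addressed entries. Sort table entries and requests together by address, putting the table entry first among ties. In one pass, let each request copy the value of its predecessor. Then undo the sort.

*Adding.* We are given $K$ pairs of an address and a real value, and want the total at each of the $16K$ addresses. Append one marker of value zero for each address, and sort with the marker last among ties. In one pass, let each record add the running value of its predecessor, unless that predecessor is a marker. Undo the sort and take the values of the markers.

We now maintain a list of $K$ distinct prefixes that includes the prefixes of all $j$ with $x_j=1$. Start with all $K$ strings of $\log K$ bits. To advance one level, form the $2K$ one-bit extensions. By hashing and reading, determine for each extension whether all its $\Delta$ tests at the new level have outcome 1. Every prefix of an index with $x_j=1$ passes, and by Lemma 3(b) fewer than $K$ extensions pass. Sort the passing extensions to the front and keep the first $K$ records.

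At level $w$ the list is $u_1,\dots,u_K$. For each $d$, hash this list, read $\lambda$ at the resulting cells, and add the $\xi_r$ into those cells. This yields the $\pi_r$ and $\psi$. In all we have used $O(w\Delta)$ of the four operations, and every control is a Boolean function of $\theta$. □

### 4.2. The formulation

Writing circuits and sorting networks as linear inequalities is a known device [11,21]. We represent a gate by a variable $\gamma$ and Glover's four inequalities

$$
-M\beta\le\gamma\le M\beta,\qquad -M(1-\beta)\le\alpha-\gamma\le M(1-\beta), \tag{9}
$$

where $M>0$. They imply $0\le\beta\le1$ and $|\gamma|\le M$. If $\beta$ is 0 or 1, they force $\gamma=\beta\alpha$, and they admit this value when $|\alpha|\le M$. Affine steps are substituted out.

One difficulty remains. The program needs $\theta=\theta^*(x)$, and the direct way to enforce this, $\theta_\tau\ge x_j$ for $j\in\tau$, takes at least $n$ inequalities. Introducing the functions $g_j$ takes another $n$. Inequalities (14) below do both jobs.

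**Theorem 3.** *If $\sum_jx_j\le k$ on $X$, where $1\le k\le n$, then QP has a linearization of RLT strength with $\tilde O(k)$ variables and $n+\tilde O(k)$ inequalities.*

**Proof.** By (2) we may disregard strength. If $k>n/64$, Glover's method suffices, so assume $k\le n/64$. Write $N(x)=\{j:x_j=1\}$.

By Lemma 3(a), the equations

$$
\lambda^T\chi(j)=g_j(x,y)\qquad\forall\, j\in N(x) \tag{10}
$$

are solvable for each $(x,y)\in X$. The $g_j$ are bounded and there are finitely many $x$. Hence there is a constant $M_0$ such that (10) always has a solution with $\|\lambda\|_\infty\le M_0$.

Let $W$ be the system consisting of inequalities (9) for the program of Lemma 4, inequalities (9) for $K$ further gates $\gamma_r=\xi_r\pi_r$ with controls $\xi_r$, and

$$
0\le\theta\le1,\qquad 0\le\xi\le1,\qquad\|\lambda\|_\infty\le M_0,\qquad\theta_\tau\le\sum_{j\in\tau}x_j\quad\forall\tau, \tag{11}
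$$

$$
\psi=\sum_{j=1}^nx_j\chi(j). \tag{12}
$$

Choose $M$ larger than the absolute value of every quantity computed by the program for binary $\theta$ and for $\xi,\lambda$ within these bounds. Counting each equation twice, $W$ has $\tilde O(k)$ inequalities in $\tilde O(k)$ new variables. It does not involve $y$. For fixed feasible $x$, its solutions form a polytope $W_x$.

On $W_x$ consider the nonnegative affine function

$$
\delta_x=\sum_{\tau:\ \theta^*_\tau(x)=1}(1-\theta_\tau).
$$

Suppose $\delta_x=0$. The last restriction in (11) then gives $\theta=\theta^*(x)$, so (9) forces the program to be evaluated correctly, gate by gate. Put $x_u=0$ for $u\notin\{1,\dots,n\}$. Equation (12) becomes $\sum_r(\xi_r-x_{u_r})\chi(u_r)=0$, and Lemma 3(a) gives $\xi_r=x_{u_r}$. The further gates now have binary controls, and so

$$
\sum_{r=1}^K\gamma_r=\sum_{j\in N(x)}\lambda^T\chi(j).
$$

It follows that there is a constant $\Gamma\ge0$ such that, for every feasible $x$,

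$$
\sum_{r=1}^K\gamma_r\ \ge\ \sum_{j\in N(x)}\lambda^T\chi(j)-\Gamma\delta_x\qquad\text{on }W_x. \tag{13}
$$

Indeed, it suffices to check (13) at the finitely many vertices of the polytopes $W_x$. It holds with equality where $\delta_x=0$, and it holds at the other vertices once $\Gamma$ is large.

Put $M_1=\Delta M_0+\max_j\max_X|g_j|$. Our formulation minimizes $l(x,y)+\sum_r\gamma_r$ subject to $(x,y)\in X$, the system $W$, and the $n$ inequalities

$$
\lambda^T\chi(j)-\Gamma\sum_{\tau\ni j}(1-\theta_\tau)\ \ge\ g_j(x,y)-M_1(1-x_j)\qquad\forall j. \tag{14}
$$

Take any feasible solution and sum (14) over $j\in N(x)$. Every test with outcome 1 appears at least once, so

$$
\sum_{j\in N(x)}\lambda^T\chi(j)-\Gamma\delta_x\ \ge\ \sum_{j\in N(x)}g_j(x,y).
$$

By (13), the objective value is at least $f(x,y)$.

Conversely, given $(x,y)\in X$, take $\theta=\theta^*(x)$, $\xi_r=x_{u_r}$, and a solution $\lambda$ of (10) with $\|\lambda\|_\infty\le M_0$. Give each gate its product value. Then $W$ is satisfied. Inequality (14) is tight for $j\in N(x)$, and it holds for the other $j$ by the choice of $M_1$. The objective value is $f(x,y)$. □

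### 4.3. Lower bounds

Call a quadratic linearization *of Glover type* if each of its variables is restricted to be nonnegative and stands, up to an affine term, for one product of an affine function of $x$ with an affine function of $(x,y)$. The reduced formulations of [1,2], including those for special structures, are of this type.

**Theorem 4.** *Consider a linearization of BP$(k)$ with $s$ variables and $m$ inequalities.*

(a) *If $1\le k\le n/2$, then $m\ge n+k$ and $s\ge k\log(n/k)/\log m$.*

(b) *If $k\ge2$ and the linearization is quadratic, then $m\ge n+\sqrt{n+1}-1$.*

(c) *If $k\ge1$ and the linearization is of Glover type, then $s\ge n$ and $m\ge2n$.*

**Proof.** (a) By Lemma 1, the polyhedron $D$ has dimension $d\ge n$ and at least $V=\sum_{j\le k}\binom nj$ vertices. Counting bases gives $(n/k)^k\le V\le\binom m\sigma\le m^s$, which is the bound on $s$.

McMullen's upper bound theorem [16] states that a $d$-polytope with at most $m$ vertices has at most

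$$
\binom{m-\lceil d/2\rceil}{m-d}+\binom{m-\lfloor d/2\rfloor-1}{m-d} \tag{15}
$$

facets. This also bounds the number of vertices of $D$, even if $D$ is unbounded. To see this, place the origin in the relative interior of $D$ and write $D$ in its affine hull as $\{u:c_i^Tu\le1\ \forall i\}$. Distinct vertices of $D$ then define distinct facets of the convex hull of the $c_i$.

Suppose $m\le n+k-1$, and put $r=m-d\le k-1$. Both upper entries in (15) are at most $m-d/2\le n-1$. Hence

$$
V\le2\binom{n-1}{r}<\binom nr+\binom n{r+1}\le V,
$$

a contradiction.

(b) Write $m=n+t$, so that $\sigma\le t$. The linear part of the map in Lemma 1(a) sends $\ker A^T$ onto $\mathbb R^n$. Its kernel within $\ker A^T$ has dimension $t-\sigma$ and contains all the vectors

$$
b(e_j+e_{j'})-b(e_j)-b(e_{j'})+b(0),\qquad j\ne j'.
$$

Each has at most $4\sigma$ nonzero entries. By choosing a basis from among them, we see that the union of their supports has size at most $4\sigma(t-\sigma)\le t^2$. Let $F$ be this union together with $T(0)$, so that $|F|\le t^2+t$.

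Take $i\in T(e_j)\setminus F$. For every $j'\ne j$ we have $b_i(e_j+e_{j'})=b_i(e_j)+b_i(e_{j'})>0$. By (3), $B_ie_j=-v_i$ and $B_ie_{j'}=0$. Thus $B_i=-v_ie_j^T$.

Since $B$ is the identity, (3) also gives $e_j=-\sum_{i\in T(e_j)}b_i(e_j)v_i$. So $\bigcup_jT(e_j)$ contains $n$ indices whose vectors $v_i$ are independent. At least $n-|F|$ of them lie outside $F$, and their matrices $B_i$ are then independent as well. Lemma 1(b) yields $n-t^2-t\le\sigma\le t$, that is, $(t+1)^2\ge n+1$.

(c) The matrix of bilinear coefficients of $h^T\zeta$ is the identity, and each variable contributes rank at most one. Hence $s\ge n$. The sign restrictions give $\sigma=s$, and Lemma 1(a) gives $m\ge n+s$. □

By part (a), when $k\le n/2$ the excess over $n$ in Theorem 3 is optimal up to logarithmic factors. So is the number of variables, among linearizations of polynomial size. Part (b) shows that variables of higher degree are essential for small $k\ge2$. For $n=924$ and $k=2$, every quadratic linearization of BP$(2)$ has at least 954 inequalities, while Example 4.1 has 948.

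## 5. Conclusions

When the added variables stand for quadratic expressions, Glover's $2n$ inequalities are optimal in the worst case, and the RLT bound of [2] costs exactly one more. For almost every unconstrained pure 0-1 objective, only a lower-order saving is possible in this class. Under a cardinality restriction $k\le n/2$, the worst-case minimum over all linearizations lies between $n+k$ and $n+\tilde O(k)$.

Theorem 3 concerns size only. Its logarithmic factors and the constant $\Gamma$ may be large, and we make no claim about computational performance or about bounds after branching. Example 4.1 has small coefficients, and comparably simple formulations for larger $k$ would be useful.

The main open case is BP$(n)$ with arbitrary continuous variables. A linearization of BP$(n)$ also linearizes BP$(\lfloor n/2\rfloor)$, so Theorem 4 gives a lower bound of $n+\lfloor n/2\rfloor$ inequalities. We do not know whether any linearization uses fewer than $2n$. By Theorem 1, such a linearization could not be quadratic.
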